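# Semistatic robust utility under marginal forecasts and the comparison of Gaussian experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an investor who trades a stock dynamically and vanilla options statically, and who forecasts the law of the stock at each maturity but has no view on the dependence between maturities. Take Black–Scholes marginals with implied volatility $\sigma$, forecast volatility $\eta$ and expected excess return $b$. We show that options of the last maturity alone suffice, for all utilities and all sets of maturities, exactly when $(\eta-\sigma)(|2b-\eta^2|-\sigma\eta)\ge0$. In the remaining cases we bound the worth of all other instruments explicitly, uniformly in the number of maturities, and the bound is sharp at short horizons for exponential utility. The tool is a comparison theorem for Gaussian experiments with unequal variances. For scale families of arbitrary shape, we identify the exponential value of unlimited maturities. We also show that an arbitrarily small disagreement about volatility can collapse the model-free pricing interval to a single marginal indifference price.

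## 1 Introduction

We treat two questions, one statistical and one financial, and the first is the tool for the second. Consider the experiment of observing one sample from one of the laws
$$
\gamma^j_t=N(m_jt,\sigma_j^2t),\qquad j=0,\dots,n. \tag{1.1}
$$
Is a later observation more informative than an earlier one, in Blackwell's sense? With equal variances it is, because the endpoint of a Brownian path is sufficient for the drift. In Section 2 we show that it still is whenever
$$
d_{jk}=\frac{|m_j-m_k|}{\sigma_j\sigma_k} \tag{1.2}
$$
are the mutual distances of points in a Euclidean space. This condition is also necessary if the variances take at most two values (Theorem 2.3). For three laws, it is the triangle inequality.

The financial question, treated in Section 3, comes from Owari's semistatic robust utility problem [14]. There the market quotes the risk-neutral marginals $\mu_1,\dots,\mu_N$ of a stock $S$, and the investor maximises
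$$
\inf_{P\in\mathcal P}\mathbb E_P[U(x+\xi)]
$$
over gains $\xi$ from dynamic trading and static vanilla positions. Owari notes that the problem degenerates if $\mathcal P$ is the set $\mathcal M_\mu$ of calibrated martingale measures. He leaves open both the choice of a better $\mathcal P$ and any quantitative analysis.

We give the investor the same kind of information that the market quotes. She has forecasts $\nu_1,\dots,\nu_N$ for the marginals, and $\mathcal P$ is the set $\Pi_\nu$ of all their couplings. This set is convex, weakly compact and in general not dominated. Our question is: ***what is it worth to know that every smile is wrong?***

One would expect a great deal. If the stock is known to be a geometric Brownian motion whose volatility differs from the implied one, the value tends to $\sup U$ as suitable maturities are added. With marginal forecasts the answer is quite different. Suppose the forecasts are lognormal with volatility $\eta$ and excess return $b$, and the implied volatility is $\sigma$. Put
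$$
\theta=\frac{b+(\sigma^2-\eta^2)/2}{\sigma},\qquad 
\Delta=\Big(\frac{b^2}{\eta^2}-\theta^2\Big)^+ . \tag{1.3}
$$
Then
$$
\Delta=0\iff(\eta-\sigma)\big(|2b-\eta^2|-\sigma\eta\big)\ge0 .
$$
Theorem 3.1 says that if $\Delta=0$, dynamic trading and all the earlier options together add *nothing* to the options of the last maturity $T$. This covers $b=0$ with any error in volatility. If $\Delta>0$, they add at most as much as raising $\theta^2$ to $b^2/\eta^2$ would, and at short horizons they do add something.

The phenomenon is not confined to flat smiles. Theorem 3.7 treats scale families of any shape. It also shows that, in the Bachelier case, any disagreement about volatility selects a single pricing model, whatever the utility.

**Related literature.** The general duality we use is from [14], combined with the superhedging theorem of [2]. Finitely many options under model uncertainty are treated in [1]. For a single reference model, see [12, 15]. The one-maturity problem is that of Carr and Madan [4]. Our case $\eta=\sigma$ is the classical optimality of path-independent strategies in the Black–Scholes model [5].

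The closest idea we know of is due to de Oliveira, Ishii and Lin [6]. They study a decision maker who knows several marginal experiments but not their correlation, and show that with two states her value is that of their Blackwell supremum. Their problem has no martingale constraint. Here that constraint brings in a third law, the share measure, and this produces the threshold in (1.3).

Our worst-case models are martingales with Gaussian or lognormal marginals, of which many constructions are known [7, 9, 10]. We need two such models, with different volatilities, whose likelihood ratio depends only on the terminal value.

On the statistical side, Hansen and Torgersen [8] compare linear normal experiments in which mean and variance range over all values. Their criterion shows that a single observation never improves with $t$ on that full parameter set. We know of no earlier criterion for the finite families (1.1), and of no earlier solution of the semistatic problem with marginal forecasts.

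## 2 Comparison of Gaussian Experiments

### 2.1 Preliminaries

For integrable random vectors, $X\le_{cx}X'$ means that $\mathbb E\phi(X)\le\mathbb E\phi(X')$ for all convex $\phi$. By Strassen's theorem [17, Th. 8], integrable laws on $\mathbb R^n$ are the successive marginals of a martingale iff they increase in this order.

Let $\mathcal T$ be the class of $\phi\in C^2((0,\infty)^n)$ such that $\phi$, $x_j\partial_j\phi$ and $x_jx_k\partial_{jk}\phi$ are all $O\big(1+\sum_j(x_j+|\log x_j|)\big)$.

**Lemma 2.1.** *Let $X,X'$ take values in $(0,\infty)^n$, with integrable coordinates and logarithms. If $\mathbb E\phi(X)\le\mathbb E\phi(X')$ for all convex $\phi\in\mathcal T$, then $X\le_{cx}X'$.*

*Proof.* By monotone convergence it suffices to treat a maximum $\phi$ of finitely many affine functions. Let $\varrho_\varepsilon$ be a mollifier supported in the $\varepsilon$-ball, and put
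$$
\phi_\varepsilon(x)=\int\phi(x_1e^{u_1},\dots,x_ne^{u_n})\varrho_\varepsilon(u)\,du .
$$
This function is convex. It is a convolution in logarithmic coordinates, so it lies in $\mathcal T$. Finally, $|\phi_\varepsilon(x)-\phi(x)|\le C\varepsilon|x|$. ∎

Throughout, $G$ is standard normal, $\mathbf e$ is an independent standard exponential variable, and $Y=G^2/2+\mathbf e$.

**Lemma 2.2.** *Let $F\in C^1(\mathbb R^2)$. Suppose that $F$ and its first derivatives are $O(e^{\lambda y+C|g|})$ on $\{y\ge g^2/2\}$ for some $\lambda<1$. Then*
$$
\mathbb E[G\,F(G,G^2/2)]=\mathbb E[\partial_gF(G,Y)], \tag{2.1}
$$
$$
\mathbb E[F(G,G^2/2)]=\mathbb E[(F-\partial_yF)(G,Y)]. \tag{2.2}
$$

*Proof.* The pair $(G,Y)$ has density $e^{-y}/\sqrt{2\pi}$ on $\{y>g^2/2\}$. Integrating first in $g$, the right side of (2.1) becomes
$$
\frac1{\sqrt{2\pi}}\int_0^\infty e^{-y}\big(F(\sqrt{2y},y)-F(-\sqrt{2y},y)\big)\,dy .
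$$
The substitution $y=g^2/2$ turns this into the left side. For (2.2), condition on $G$ and use
$$
h(0)=\mathbb E[h(\mathbf e)-h'(\mathbf e)].\qquad∎ \tag{2.3}
$$

### 2.2 The experiments

Fix $m_j\in\mathbb R$ and $\sigma_j>0$ for $0\le j\le n$. Let
$$
Z_t=\big(d\gamma^j_t/d\gamma^0_t\big)_{1\le j\le n},
$$
regarded as a random vector under $\gamma^0_t$. We call the family (1.1) ***increasing*** if $Z_s\le_{cx}Z_t$ whenever $0<s<t$. By Blackwell's theorem [3], this means that a single Markov kernel carries $\gamma^j_t$ to $\gamma^j_s$ for every $j$.

For $1\le j\le n$ put
$$
r_j=\frac{\sigma_0^2}{\sigma_j^2},\quad a_j=\frac{m_j-m_0}{\sigma_0},\quad
\kappa_j=1-r_j,\quad\beta_j=r_ja_j,\quad c_j=r_ja_j^2 ,
$$
and define the vector
$$
\ell_t(g,y)=\tfrac12\log r+\kappa y+\beta\sqrt t\,g-\tfrac t2c ,
$$
with functions applied coordinatewise. Writing the observation as $m_0t+\sigma_0\sqrt t\,G$ gives $Z_t=\exp\ell_t(G,G^2/2)$. We also need
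$$
\hat Z_t=\exp\ell_t(G,Y)=Z_te^{\kappa\mathbf e},\qquad t\ge0 .
$$

Finally, define
$$
A=\beta\beta^\top+\tfrac12(c\kappa^\top+\kappa c^\top),\qquad
\mathcal A\phi(x)=\sum_{j,k}A_{jk}\,x_jx_k\,\partial_{jk}\phi(x). \tag{2.4}
$$
Direct calculation gives
$$
A_{jj}=c_j=\sigma_0^2d_{0j}^2,\qquad
A_{jj}+A_{kk}-2A_{jk}=r_jr_k(a_j-a_k)^2=\sigma_0^2d_{jk}^2 .
$$
So $A$ is positive semidefinite, written $A\succeq0$, iff there are points $q_0,\dots,q_n$ in a Euclidean space with $|q_j-q_k|=d_{jk}$. In that case $A/\sigma_0^2$ is the Gram matrix of the vectors $q_j-q_0$. This is Schoenberg's criterion [16].

### 2.3 A Comparison Result

**Theorem 2.3 (Comparison).** *If $A\succeq0$, the family (1.1) is increasing. If $\sigma_0,\dots,\sigma_n$ take at most two distinct values, the converse holds as well.*

The theorem rests on the following formula, which we also use when $A$ is indefinite.

**Proposition 2.4 (Variation formula).** *For $\phi\in\mathcal T$, the function $I_\phi(t)=\mathbb E\phi(Z_t)$ is differentiable on $(0,\infty)$, and*
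$$
I_\phi'(t)=\tfrac12\,\mathbb E\big[\mathcal A\phi(\hat Z_t)\big]. \tag{2.5}
$$
*The right side is continuous on $[0,\infty)$.*

**Remark 2.5.** With equal variances, $\hat Z=Z$ and (2.5) is Itô's formula, or the usual Gaussian interpolation formula (cf. [11]). With unequal variances the Hessian is evaluated at the shifted point $Z_te^{\kappa\mathbf e}$, and this shift is what makes the coefficients constant. We make no claim of necessity in Theorem 2.3 for three or more distinct variances.

### 2.4 Proof of Theorem 2.3

*Proof of Proposition 2.4.* Let $\psi=\phi\circ\exp$, and fix $\lambda$ with $\max_j\kappa_j^+<\lambda<1$. The function $\psi$ and its first two derivatives, evaluated at $\ell_t(g,y)$, are $O(e^{\lambda y+C|g|})$, locally uniformly in $t\ge0$. This justifies differentiation under the expectation, the use of Lemma 2.2, and the continuity assertion.

Differentiating gives
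$$
2I_\phi'(t)=\mathbb E\Big[\Big(\frac{G}{\sqrt t}\,\beta-c\Big)\cdot\nabla\psi\big(\ell_t(G,G^2/2)\big)\Big].
$$
Apply (2.1) to the first term and (2.2) to the second:
$$
2I_\phi'(t)=\mathbb E\Big[\big(\beta^\top\nabla^2\psi\,\beta+c^\top\nabla^2\psi\,\kappa-c\cdot\nabla\psi\big)\big(\ell_t(G,Y)\big)\Big].
$$
Since $c_j=A_{jj}$, the integrand is $\sum_{j,k}A_{jk}\big(\partial_{jk}\psi-\mathbf 1_{j=k}\,\partial_j\psi\big)$, which equals $(\mathcal A\phi)\circ\exp$. ∎

*Proof of Theorem 2.3: sufficiency.* If $A\succeq0$, then $\mathcal A\phi\ge0$ for every convex $\phi\in\mathcal T$. Apply (2.5) and Lemma 2.1. ∎

*Proof of Theorem 2.3: necessity.* Suppose that $\delta^\top A\delta<0$ for some $\delta\in\mathbb R^n$. Since
$$
\delta^\top A\delta=(\beta\cdot\delta)^2+(c\cdot\delta)(\kappa\cdot\delta),
$$
we have $\kappa\cdot\delta\ne0$. The numbers $\kappa_j$ share a common value on $J=\{j:\sigma_j\ne\sigma_0\}$ and vanish elsewhere, so $\sum_{j\in J}\delta_j\ne0$.

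At time zero, $\hat Z_0=x(Y)$ for a curve $x(\cdot)$ of the following form. For $j\notin J$, $x_j(y)=1$. For $j\in J$, $x_j(y)=\zeta(y)$, where $\zeta$ is positive and strictly monotone. Put
$$
\Sigma(x)=1+\sum_jx_j,\qquad
q(x)=\frac1{\Sigma(x)}\sum_j\delta_j\Big(\frac{x_j}{x_j(1)}-1\Big),\qquad
\phi=\Sigma\cdot h(q).
$$
Here $h$ is smooth and convex, $h''(0)>0$, and $h''$ is supported in $[-\varepsilon,\varepsilon]$. The function $q$ is bounded, and
$$
x_jx_k\partial_{jk}\phi=\frac{h''(q)}{\Sigma}\,\tilde\delta_j\tilde\delta_k,\qquad
\tilde\delta_j(x)=x_j\Big(\frac{\delta_j}{x_j(1)}-q(x)\Big).
$$
Thus $\phi$ is convex, lies in $\mathcal T$, and satisfies $\mathcal A\phi=h''(q)\,\tilde\delta^\top A\tilde\delta/\Sigma$.

Along the curve,
$$
q(x(y))=\frac{\big(\sum_{j\in J}\delta_j\big)\big(\zeta(y)/\zeta(1)-1\big)}{1+n-|J|+|J|\,\zeta(y)} .
$$
This is strictly monotone in $y$ and vanishes at $y=1$, where $\tilde\delta=\delta$. For small $\varepsilon$, therefore, $\mathcal A\phi(x(y))$ is nonpositive for all $y$ and negative near $y=1$. As $Y$ has a positive density on $(0,\infty)$, we get $\mathbb E\mathcal A\phi(\hat Z_0)<0$. By Proposition 2.4, $I_\phi$ is strictly decreasing near $0$, so the family is not increasing. ∎

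## 3 Semistatic Robust Utility under Marginal Forecasts

Let $S=(S_i)_{i\le N}$ be the coordinate process on $\mathbb R^N$, with $S_0=s_0$ constant. Let $\mu_1,\dots,\mu_N$ have mean $s_0$ and increase in convex order. The set $\mathcal M_\mu$ of martingale measures with these marginals is then nonempty, convex and weakly compact [2, Prop. 2.4].

The forecasts are probability measures $\nu_i=z_i\mu_i$ with $z_i>0$. We write $\Pi_\nu$ for the set of laws on $\mathbb R^N$ with marginals $\nu_i$. We take $\mathcal P=\Pi_\nu$ unless stated otherwise.

A ***gain*** is a function
$$
\xi=\sum_{i\le N}H_i(S_i-S_{i-1})+\sum_{i\le N}\big(f_i(S_i)-\mu_i(f_i)\big),
$$
where $H$ is bounded, Borel and predictable, and $f_i\in L_1(\mu_i)$. Every gain has zero expectation under every $Q\in\mathcal M_\mu$.

The utility $U:\mathbb R\to\mathbb R$ is strictly concave and differentiable, with $U'(-\infty)=\infty$ and $U'(\infty)=0$. Let $V(y)=\sup_x(U(x)-xy)$. For a finite measure $q$, set $J(q|P)=\mathbb E_P[V(dq/dP)]$ if $q\ll P$, and $J(q|P)=\infty$ otherwise. An expectation is $-\infty$ if the negative part is not integrable.

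For $\Psi\in C_b(\mathbb R^N)$ define
$$
u_\Psi(x)=\sup_\xi\inf_{P\in\mathcal P}\mathbb E_P[U(x+\xi-\Psi)],\qquad u=u_0 .
$$
We compare $u$ with the value obtained from the last maturity alone,
$$
v(x)=\sup\Big\{\int U(x+f)\,d\nu_N:\ f\in L_1(\mu_N),\ \mu_N(f)=0\Big\}\le u(x).
$$
Some statements need the finiteness condition
$$
J(\lambda\mu_N|\nu_N)<\infty\quad\text{for some }\lambda>0. \tag{F}
$$
For $U(x)=-e^{-x}$ we use the certainty equivalent $\mathrm{CE}=-\log(-u(0))$ and the relative entropy $\mathcal E(Q|P)$. The corresponding certainty equivalent for $v$ is $\mathcal E(\mu_N|\nu_N)$.

In the ***lognormal market***, $s_0=1$, the maturities are $0<t_1<\dots<t_N=T$, and $\log S_i$ has law
$$
N\big(-\tfrac12\sigma^2t_i,\ \sigma^2t_i\big)\ \text{ under }\mu_i,\qquad
N\big((b-\tfrac12\eta^2)t_i,\ \eta^2t_i\big)\ \text{ under }\nu_i .
$$
Here $\sigma,\eta>0$ and $b\in\mathbb R$. Let $r=\sigma^2/\eta^2$, and let $\theta,\Delta$ be as in (1.3). For $a\ge0$, write $w_x(a)$ for the one-maturity value $v(x)$ computed with $N(0,1)$ and $N(\sqrt a,1/r)$ in place of $\mu_N$ and $\nu_N$.

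**Theorem 3.1 (The value of a mispriced surface).** *In the lognormal market the following hold.*

1. *For all maturities, all $U$ and all $x$,*
$$
w_x(\theta^2T)=v(x)\le u(x)\le w_x\big(\theta^2T+\Delta\,(T-t_1)\big). \tag{3.1}
$$
*In particular, $u=v$ if $\Delta=0$.*

2. *For exponential utility,*
$$
0\le \mathrm{CE}-\mathcal E(\mu_N|\nu_N)\le\tfrac r2\,\Delta\,(T-t_1). \tag{3.2}
$$
*If $\Delta>0$ and $N\ge2$, the ratio of the middle term to the right one tends to $1$ as $T\downarrow0$, uniformly in $N$ and $t_1,\dots,t_{N-1}$.*

3. *If $\Delta>0$, there is $T_0=T_0(\sigma,\eta,b)>0$ such that $u(x)>v(x)$ whenever $N\ge2$, $T\le T_0$ and $U$ satisfies* (F).

The proof of (3.1) constructs one worst-case model that serves every utility. It uses only concavity, so it also covers logarithmic and power utility. When $\Delta>0$ we obtain the value only up to (3.1), apart from the asymptotics in part 2.

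**Example 3.2 (Exponential case).** We have $\mathcal E\big(N(0,1)\,|\,N(\sqrt a,1/r)\big)=\frac12(r-1-\log r)+\frac r2a$. Hence, however many maturities there are,
$$
\mathrm{CE}\le\tfrac12(r-1-\log r)+\tfrac r2\max\{\theta^2,\ b^2/\eta^2\}\,T .
$$
The first term is the worth of a single bet on volatility, and it is collected only once. For $\sigma=0.20$, $\eta=0.16$, $b=0.05$ and $T=1$, we get $0.122\le\mathrm{CE}\le0.135$ for every set of maturities.

**Remark 3.3 (Known dependence).** Suppose instead that $\mathcal P$ consists of the geometric Brownian law alone, with $\eta\ne\sigma$, and let $t_i=Te^{i-N}$. Buy $1/N$ units of each digital option $\mathbf 1\{|\log S_i|>\sqrt{t_i}\}$. The gain is bounded by $1$. By the ergodic theorem for the stationary Ornstein–Uhlenbeck process, it converges in probability to
$$
\mathbb P(\eta|G|>1)-\mathbb P(\sigma|G|>1)\neq0 .
$$
Taking multiples of this position shows that $u(x)\to\sup U$ as $N\to\infty$. The uniform bound (3.1) is thus due to the unknown dependence.

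**Example 3.4 (An explicit worst case for $b=0$).** Let $K$ be a compound Poisson process with rate $\sigma^2/8$ and standard exponential jumps, independent of $G$. Put
$$
R_t=\sigma\sqrt{t\,(G^2+2K_t)} .
$$
Given the increasing path $R$, let $S$ be the martingale started at $1$ with $S_t\in\{e^{R_t},e^{-R_t}\}$. The variable $G^2+2K_t$ is noncentral $\chi^2_1$ with parameter $\sigma^2t/4$, and the conditional odds of the upper value are $e^{-R_t}$. So $S$ has the Black–Scholes marginals with volatility $\sigma$.

The process $R_t^2/t$ starts from $\sigma^2G^2$ and has Lévy density $\frac1{16}e^{-y/(2\sigma^2)}$. Consequently the models for two different volatilities are equivalent on $[0,T]$, with a likelihood ratio that depends on $S_T$ alone. The path carries no more information about volatility than its endpoint.

The next result holds for arbitrary marginals and also determines the marginal indifference prices. As in [14], let
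$$
p^{\rm sell}(\Psi)=\inf\{x:u_\Psi(x)\ge u(0)\},\qquad p^{\rm buy}(\Psi)=-p^{\rm sell}(-\Psi).
$$

**Proposition 3.5 (Criterion and marginal prices).** *Let $\mathcal P\subset\Pi_\nu$ be nonempty, convex and weakly compact, and assume* (F). *Put*
$$
\mathcal Q=\{Q\in\mathcal M_\mu:\ z_N(S_N)\,Q\in\mathcal P\}.
$$
*For each $x$, we have $u(x)=v(x)$ iff $\mathcal Q\ne\emptyset$. In that case, for $\Psi\in C_b(\mathbb R^N)$,*
$$
\lim_{\varepsilon\downarrow0}\frac{p^{\rm buy}(\varepsilon\Psi)}\varepsilon=\min_{Q\in\mathcal Q}\mathbb E_Q[\Psi],\qquad
\lim_{\varepsilon\downarrow0}\frac{p^{\rm sell}(\varepsilon\Psi)}\varepsilon=\max_{Q\in\mathcal Q}\mathbb E_Q[\Psi]. \tag{3.3}
$$

The set $\mathcal Q$ does not depend on $U$. If $\nu=\mu$ and $\mathcal P=\Pi_\nu$, then $\mathcal Q=\mathcal M_\mu$, and (3.3) gives the model-free bounds of [2].

### 3.1 Ramifications

Suppose first that the investor also knows the *conditional* expected return. In the lognormal market, let $\mathcal P_b$ be the set of $P\in\Pi_\nu$ under which $(e^{-bt_i}S_i)_{i\le N}$ is a martingale. After rescaling the coordinates this is a set of calibrated martingale measures, so it is nonempty, convex and weakly compact.

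**Corollary 3.6 (Known conditional return).** *Let $\mathcal P=\mathcal P_b$, and consider utilities satisfying* (F). *If $b=0$ or $\eta=\sigma$, then $u=v$ for all maturities. Otherwise there are two maturities for which $u(x)>v(x)$ for all such $U$ and all $x$.*

We next drop the Gaussian shape. Let $\bar\mu$ be any centred law on $\mathbb R$, and let $\bar\nu=z\bar\mu$ be a probability measure with $z>0$. In the ***scale market***, $\mu_i$ and $\nu_i$ are the images of $\bar\mu$ and $\bar\nu$ under $y\mapsto s_0+k_iy$, where $0<k_1<\dots<k_N$. We write $X_i=(S_i-s_0)/k_i$.

**Theorem 3.7 (Smiles of arbitrary shape).** *In the scale market with $\mathcal P=\Pi_\nu$, the following hold.*

1. *The supremum of $\mathrm{CE}$ over all $N$ and all scales equals*
$$
\min\big\{\mathbb E[-\log W]:\ X\sim\bar\mu,\ W\ge0,\ \mathbb E[W|X]\le z(X),\ \mathbb E[X|W]=0\big\}. \tag{3.4}
$$

2. *Suppose that $\bar\nu$ is centred and $\bar\mu\{0\}=0$. Let $\bar\mu^\pm$ and $\bar\nu^\pm$ be the probability measures proportional to $y^\pm\bar\mu(dy)$ and $y^\pm\bar\nu(dy)$. Then (3.4) is at most*
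$$
\mathcal E(\bar\mu|\bar\nu)+\bar\mu(\mathbb R_+)\,\mathcal E(\bar\mu^-|\bar\nu^-)+\bar\mu(\mathbb R_-)\,\mathcal E(\bar\mu^+|\bar\nu^+).
$$

3. *Let $N\ge2$ and assume* (F). *Then $u=v$ iff $\mathbb E[X|z(X)]=0$ for $X\sim\bar\mu$.*

4. *If $\bar\mu$ is symmetric and $z(y)$ is an injective function of $|y|$, then $\mathcal Q$ has exactly one element. Under it, $X_1\sim\bar\mu$ and $|X_i|=|X_1|$, and the sign is kept at step $i$ with conditional probability $\frac12(1+k_{i-1}/k_i)$.*

Part 2 says that the entire surface adds at most one more bet to that of the last maturity.

Part 4 applies to driftless Bachelier marginals with any $\eta\ne\sigma$. Under (F), the two limits in (3.3) then coincide for every bounded continuous claim. Their common value depends neither on $U$ nor on $\eta$, whereas at $\eta=\sigma$ they span the whole model-free interval. The selected model is a mixture of two-valued martingales, of a kind familiar from the theory of peacocks [9].

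### 3.2 Proofs of Theorem 3.1 and the related results

For exponential utility, the moment assumption of [14, Th. 3.1] excludes lognormal laws. The following variant is a routine consequence of [14, Section 2] and [2].

**Lemma 3.8.** *Let $\mathcal P$ be nonempty, convex and weakly compact, and let $\Psi\in C_b(\mathbb R^N)$. Then*
$$
u_\Psi(x)=\min_{\lambda\ge0,\ Q\in\mathcal M_\mu,\ P\in\mathcal P}\big\{J(\lambda Q|P)+\lambda(x-\mathbb E_Q[\Psi])\big\}\in(-\infty,\infty]. \tag{3.5}
$$
*In particular, $\mathrm{CE}=\min_{Q,P}\mathcal E(Q|P)$.*

*Proof.* Young's inequality gives "$\le$".

For the converse we use two facts from [14]. By Theorem 2.8 there,
$$
J(q|P)=\sup_{g\in C_b}\big(\mathbb E_P[U(g)]-q(g)\big),
$$
so $J$ is jointly weakly lower semicontinuous. Corollary 2.10 there, applied to the integrand $-U(x-y-\Psi(\omega))$, gives for every convex cone $\mathcal C\subset C_b$
$$
\sup_{g\in\mathcal C}\inf_{P\in\mathcal P}\mathbb E_P[U(x+g-\Psi)]
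=\min_{q:\ q(g)\le0\ \forall g\in\mathcal C}\Big\{\inf_{P\in\mathcal P}J(q|P)+q(x-\Psi)\Big\}.
$$
The inner infimum is attained by compactness.

Take $\mathcal C=\{g\in C_b:\mathbb E_Q[g]\le0\ \forall Q\in\mathcal M_\mu\}$. The cone $\mathbb R_+\mathcal M_\mu$ has a compact convex base, so it is closed. By the bipolar theorem, $q$ ranges over exactly this cone.

By [2, Cor. 1.1], for each $g\in\mathcal C$ and $\varepsilon>0$ there is a gain $\xi$ with $g\le\varepsilon+\xi$ everywhere. Since $g$ and $\Psi$ are bounded, letting $\varepsilon\downarrow0$ shows that the left side above is at most $u_\Psi(x)$. This proves (3.5).

For exponential utility, $J(\lambda Q|P)=\lambda\mathcal E(Q|P)+\lambda\log\lambda-\lambda$, and minimising over $\lambda$ gives the last assertion. ∎

*Proof of Proposition 3.5.* Lemma 3.8 with one maturity gives
$$
v(x)=\min_{\lambda\ge0}\{J(\lambda\mu_N|\nu_N)+\lambda x\}.
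$$
We claim that $v(x)<V(0)$. If $V(0)=\infty$, this follows from (F). Otherwise, $V'(0+)=-\infty$, (F) and monotone convergence give $(J(\lambda\mu_N|\nu_N)-V(0))/\lambda\downarrow-\infty$ as $\lambda\downarrow0$, and the claim follows.

If $Q\in\mathcal Q$, then $J(\lambda Q\,|\,z_N(S_N)Q)=J(\lambda\mu_N|\nu_N)$ for all $\lambda$. Hence $u(x)=v(x)$, and $Q$ is part of a minimiser in (3.5) for $\Psi=0$.

Conversely, suppose that $J(\lambda Q|P)+\lambda x\le v(x)$. Then $\lambda>0$, $Q\ll P$, and $\mathbb E_P[dQ/dP\,|\,S_N]=1/z_N(S_N)$. Jensen's inequality gives
$$
J(\lambda Q|P)\ge J(\lambda\mu_N|\nu_N)\ge v(x)-\lambda x .
$$
So equality holds throughout, with finite values. Strict convexity of $V$ forces $dQ/dP=1/z_N(S_N)$, that is, $Q\in\mathcal Q$. This proves the criterion.

Now let $\mathcal Q\neq\emptyset$. Rearranging (3.5) gives
$$
\frac{p^{\rm sell}(\varepsilon\Psi)}\varepsilon
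=\sup_{\lambda>0,\,Q,\,P}\Big\{\mathbb E_Q[\Psi]-\frac{J(\lambda Q|P)-v(0)}{\varepsilon\lambda}\Big\}\ \ge\ \sup_{Q\in\mathcal Q}\mathbb E_Q[\Psi],
$$
where the subtracted term is nonnegative. Choose $(\lambda_\varepsilon,Q_\varepsilon,P_\varepsilon)$ within $\varepsilon$ of the supremum. Then
$$
V(\lambda_\varepsilon)\le J(\lambda_\varepsilon Q_\varepsilon|P_\varepsilon)\le v(0)+\varepsilon\lambda_\varepsilon(2\|\Psi\|_\infty+\varepsilon).
$$
Since $V(\lambda)/\lambda\to\infty$ as $\lambda\to\infty$, the $\lambda_\varepsilon$ are bounded. By lower semicontinuity, every cluster point $(\lambda,Q,P)$ satisfies $J(\lambda Q|P)\le v(0)$, so $Q\in\mathcal Q$. This proves the second limit in (3.3). Replacing $\Psi$ by $-\Psi$ gives the first. ∎

For the lognormal market we apply Section 2 to the laws of $\log S$ under the pricing measure, the share measure and the forecast:
$$
(m_0,\sigma_0)=(-\tfrac12\sigma^2,\sigma),\qquad
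(m_1,\sigma_1)=(\tfrac12\sigma^2,\sigma),\qquad
(m_2,\sigma_2)=(b-\tfrac12\eta^2,\eta).
$$
Then $Z_{t_i}=(Z^1_{t_i},Z^2_{t_i})$ has the law of $(S_i,z_i(S_i))$ under $\mu_i$. We have $\kappa_1=0$, and we write $\kappa$ for $\kappa_2=1-r$. From (2.4),
$$
A=\begin{pmatrix}\sigma^2&rb\\ rb&r\theta^2\end{pmatrix},\qquad
\det A=r\sigma^2\Big(\theta^2-\frac{b^2}{\eta^2}\Big).
$$
Therefore
$$
A+\operatorname{diag}(0,r\Delta)\succeq0 . \tag{3.6}
$$

*Proof of Theorem 3.1(1).* The identity $v(x)=w_x(\theta^2T)$ follows from an affine change of the variable $\log S_N$. We prove the upper bound in three steps.

*Step 1: restoring the convex order.* If $\Delta=0$, set $M\equiv1$. If $\Delta>0$, then $\kappa\ne0$. In that case let $K$ be a compound Poisson process with rate $\rho=r^2\Delta/(2\kappa^2)$ and standard exponential jumps, independent of $(G,\mathbf e)$, and set
$$
M_s=\exp(\kappa K_s-\rho\kappa s/r).
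$$
Then $\mathbb EM_s=1$. Applying (2.3) to $h(y+\kappa\,\cdot)$ and to $h'(y+\kappa\,\cdot)$, we can write the generator of $\log M$ as
$$
\rho\,\mathbb E[h(y+\kappa\mathbf e)-h(y)]-\frac{\rho\kappa}rh'(y)
=\frac{r\Delta}2\,\mathbb E\big[(h''-h')(y+\kappa\mathbf e)\big].
$$

For convex $\phi\in\mathcal T$, put $F(t,s)=\mathbb E\phi(Z^1_t,Z^2_tM_s)$. Proposition 2.4, applied conditionally on $M_s$, and Dynkin's formula give
$$
\partial_tF=\tfrac12\mathbb E\big[\mathcal A\phi(\hat Z^1_t,\hat Z^2_tM_s)\big],\qquad
\partial_sF=\tfrac{r\Delta}2\mathbb E\big[(x_2^2\partial_{22}\phi)(\hat Z^1_t,\hat Z^2_tM_s)\big].
$$
Both are continuous in $(t,s)$ by dominated convergence, since $\kappa<1$. Their sum is nonnegative by (3.6). By Lemma 2.1, $(Z^1_t,Z^2_tM_{t-t_1})$ increases in convex order for $t\ge t_1$.

*Step 2: the worst-case model.* Strassen's theorem gives a martingale $(\tilde S_i,W_i)_{i\le N}$, on some space with probability $\mathbb P$, having these laws at $t_1,\dots,t_N$. The law of $\tilde S$ under $\mathbb P$ is in $\mathcal M_\mu$.

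Let $P$ be the law of $\tilde S$ under $W_N\mathbb P$. For bounded Borel $f$,
$$
\mathbb E[W_Nf(\tilde S_i)]=\mathbb E[W_if(\tilde S_i)]=\nu_i(f),
$$
so $P\in\Pi_\nu$. For any gain $\xi$, write $\mathbb E[\xi(\tilde S)|W_N]=g(W_N)$. Then $\mathbb E g(W_N)=0$, and Jensen's inequality gives
$$
\mathbb E_P[U(x+\xi)]\le\mathbb E\big[W_N\,U(x+g(W_N))\big]. \tag{3.7}
$$

*Step 3: the law of $W_N$.* Let $\zeta_a$ be the density of $N(\sqrt a,1/r)$ with respect to $N(0,1)$. For $0\le p\le1$, a Gaussian integral and the compound Poisson formula give
$$
\mathbb E[\zeta_a(G)^p]=\frac{r^{p/2}}{\sqrt{1-p\kappa}}\exp\Big(\frac{ra}2\,\frac{p(p-1)}{1-p\kappa}\Big),\qquad
\mathbb E[M_s^p]=\exp\Big(\frac{r\Delta s}2\,\frac{p(p-1)}{1-p\kappa}\Big).
$$
The variable $Z_T^2$ has the law of $\zeta_{\theta^2T}(G)$. Multiplying the two transforms shows that $W_N$ has the law of $\zeta_a(G)$ with $a=\theta^2T+\Delta(T-t_1)$.

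The right side of (3.7) therefore equals $\int U(x+g\circ\zeta_a)\,dN(\sqrt a,1/r)$. Since $g\circ\zeta_a$ has mean zero under $N(0,1)$, this is at most $w_x(a)$. ∎

We record one fact for the lower bounds. Suppose $Q\in\mathcal M_\mu$, $P\in\Pi_\nu$ and $\mathcal E(Q|P)<\infty$, and put $W=(dQ/dP)^{-1}$. Then $W$ and $\log W$ are $Q$-integrable, and
$$
\mathcal E(Q|P)=\mathbb E_Q[-\log W],\qquad \mathbb E_Q[W|S_i]\le z_i(S_i). \tag{3.8}
$$
The inequality holds because $WQ\le P$.

*Proof of Theorem 3.1(2) and (3).* The bounds (3.2) follow from (3.1) and the entropy formula in Example 3.2. For sharpness, let $\Delta>0$ and $\pi=b/\eta^2$. Then
$$
rb=\sigma^2\pi,\qquad \sigma^2\pi^2-r\theta^2=r\Delta .
$$

Fix $\varepsilon\in(0,\frac12)$ and choose three functions on $(0,\infty)$ as follows.

- Take $\chi\in C_c^\infty$ with $0\le\chi\le1$ and $\mathbb E\chi(\hat Z_0^2)\ge1-\varepsilon$. Put $g(y)=\int_0^y\chi(y')\,dy'/y'$.
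- Take $\alpha\in C_c^\infty$ with $\alpha(s)=\pi(s-1)$ near $s=1$ and $\|\alpha\|_\infty\sup_yy^2|g''(y)|\le\varepsilon$.
- Take $C$ with $C''=\|g\|_\infty|\alpha''|+(\alpha')^2/(1-2\varepsilon)$.

Define
$$
\phi(s,y)=-(1-\varepsilon)\log y-\alpha(s)g(y)+C(s),\qquad
\bar\phi(s,y)=-\log y-\phi(s,y).
$$
Then $\phi\in\mathcal T$, and
$$
1-2\varepsilon\le y^2\partial_{yy}\phi\le1,\qquad
y\,\partial_{sy}\phi=-\alpha'\chi,\qquad
\partial_{ss}\phi\ge\frac{(\alpha')^2}{1-2\varepsilon}.
$$
So $\phi$ is jointly convex and $\bar\phi$ is convex in $y$. Both $y$-derivatives tend to $0$ as $y\to\infty$, so both functions are nonincreasing in $y$.

Take $Q$, $P$ and $W$ as in (3.8). Conditioning on $S_1$ in the first line below and on $S_N$ in the second gives
$$
\mathbb E_Q[\phi(S_N,W)]\ge\mathbb E_Q[\phi(S_1,z_1(S_1))]=I_\phi(t_1),
$$
$$
\mathbb E_Q[\bar\phi(S_N,W)]\ge\mathbb E_Q[\bar\phi(S_N,z_N(S_N))]=\mathcal E(\mu_N|\nu_N)-I_\phi(T).
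$$
Adding these and using Lemma 3.8,
$$
\mathrm{CE}-\mathcal E(\mu_N|\nu_N)\ge-\int_{t_1}^TI_\phi'(t)\,dt. \tag{3.9}
$$

Since $\hat Z_0^1=1$, Proposition 2.4 yields
$$
2I_\phi'(0+)=\frac{\sigma^2\pi^2}{1-2\varepsilon}-2\sigma^2\pi^2\,\mathbb E\chi(\hat Z_0^2)+(1-\varepsilon)\,r\theta^2 .
$$
As $\varepsilon\downarrow0$, this tends to $r\theta^2-\sigma^2\pi^2=-r\Delta$. The function $\phi$ does not depend on the maturities, so (3.9) proves the uniform asymptotics in (2).

In particular there is $T_0$ such that $\mathrm{CE}>\mathcal E(\mu_N|\nu_N)$ whenever $N\ge2$ and $T\le T_0$. Proposition 3.5 for exponential utility then gives $\mathcal Q=\emptyset$. The same proposition for a general $U$ gives (3). ∎

*Proof of Corollary 3.6.* Add a fourth law, with $(m_3,\sigma_3)=(b+\frac12\eta^2,\eta)$. Then $Z_t^3=e^{-bt}Z_t^1Z_t^2$.

Suppose the enlarged family is increasing. Strassen's theorem gives $Q\in\mathcal M_\mu$ under which
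$$
\big(S_i,\ z_i(S_i),\ e^{-bt_i}S_iz_i(S_i)\big)_{i\le N}
$$
is a martingale. Bayes' rule shows that $Q\in\mathcal Q$. Conversely, if $N=2$ and $Q\in\mathcal Q$, the same triple is a $Q$-martingale, so $Z_{t_1}\le_{cx}Z_{t_2}$.

There are at most two variances. By Theorem 2.3 and Proposition 3.5, it remains to show that the $3\times3$ matrix $A$ is positive semidefinite iff $b\kappa=0$.

Let $\delta=(1,1,-1)^\top$. The identity $\delta\cdot\log Z_t=bt$ gives
$$
\sum_j\delta_j\kappa_j=\delta\cdot\beta=0,\qquad\delta\cdot c=-2b .
$$
Hence $\delta^\top A\delta=0$ and $A\delta=-b\,(0,\kappa,\kappa)^\top$. So $A\succeq0$ forces $b\kappa=0$. Conversely, if $b\kappa=0$, then $A\delta=0$ and $\Delta=0$. The upper $2\times2$ block is then positive semidefinite by (3.6), and so is $A$. ∎

*Proof of Theorem 3.7.* (1) Let $(X,W)$ be admissible in (3.4). For convex Lipschitz $\phi$, the function $k\mapsto\mathbb E\phi(s_0+kX,W)$ is convex. It is minimal at $k=0$, because $\mathbb E[X|W]=0$. So $(s_0+kX,W)$ increases in convex order for $k\ge0$.

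Take a martingale $(\tilde S_i,W_i)$ with these laws at $k_1,\dots,k_N$. The law $P'$ of $\tilde S$ under $W_N\mathbb P$ has marginals dominated by the $\nu_i$. Adding a suitable multiple of the product of the deficits gives $P\in\Pi_\nu$ with $P\ge P'$. For every gain $\xi$, Jensen's inequality yields
$$
\mathbb E_P[e^{-\xi}]\ge\mathbb E\big[W_Ne^{-\xi(\tilde S)}\big]\ge\exp\mathbb E[\log W].
$$
Thus $\mathrm{CE}\le\mathbb E[-\log W]$.

Conversely, suppose that the supremum $c^*$ of $\mathrm{CE}$ is finite. For each $N\ge2$ take $k_i=N^i$, a minimising pair $(Q,P)$ from Lemma 3.8, and $W$ as in (3.8). Put $W_i=\mathbb E_Q[W|S_1,\dots,S_i]$. Under $Q$,
$$
\mathbb E[W_i|X_i]\le z(X_i),\qquad \mathbb E[-\log W_i]\le c^* .
$$
Let $B(y,y')=e^{-y}-e^{-y'}+e^{-y'}(y-y')$, which is positive unless $y=y'$. The martingale property gives
$$
\sum_{i=2}^N\mathbb EB(W_i,W_{i-1})=\mathbb Ee^{-W_N}-\mathbb Ee^{-W_1}\le1 .
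$$
Choose $i=i(N)\geq2$ with $\mathbb EB(W_i,W_{i-1})\le1/(N-1)$.

The triples $(X_i,W_i,W_{i-1})$ are tight. Let $(X,W^*,W')$ be a weak limit along a subsequence. Fatou's lemma gives $W^*=W'$ and $\mathbb E[W^*|X]\le z(X)$. It also gives $\mathbb E[-\log W^*]\le c^*$, since the variables $\log^+W_i$ are uniformly integrable.

Finally, all the $X_i$ have law $\bar\mu$, so for bounded continuous $g$,
$$
\mathbb E[Xg(W')]=\lim\mathbb E[X_ig(W_{i-1})]=\lim\tfrac1N\,\mathbb E[X_{i-1}g(W_{i-1})]=0 .
$$
Thus $(X,W^*)$ is admissible and attains $c^*$.

(2) We use Hall's decomposition of a centred law into centred two-point laws (see [13]). Let $X\sim\bar\mu$. Given $X$, draw $X'$ from $\bar\mu^-$ if $X>0$ and from $\bar\mu^+$ if $X<0$. Given the unordered pair $\{y,y'\}$ with $y<0<y'$, the variable $X$ takes the values $y$ and $y'$ with weights proportional to $y'$ and $|y|$. So it is conditionally centred.

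Both laws are centred, so $d\bar\nu^\pm/d\bar\mu^\pm=Cz$ with the same constant $C$ for both signs. Put $W=Cz(X)z(X')$. This is a function of the unordered pair, so $\mathbb E[X|W]=0$. Also $\mathbb E[W|X]=z(X)$, and $\mathbb E[-\log W]$ equals the stated bound.

(3) If $\mathbb E[X|z(X)]=0$, the martingale constructed in (1) with $W=z(X)$ gives an element of $\mathcal Q$.

Conversely, let $Q\in\mathcal Q$. Then $\mathbb E_Q[z(X_N)|X_i]=z(X_i)$, and $z(X_N)$ and $z(X_i)$ have the same law. By the strict Jensen inequality for $e^{-y}$, all the $z(X_i)$ coincide almost surely. Call their common value $W$; it is a function of $S_1$. The martingale property gives
$$
k_1\mathbb E_Q[X_1|W]=k_N\mathbb E_Q[X_N|W].
$$
The pairs $(X_1,W)$ and $(X_N,W)$ have the same law, and $k_1<k_N$, so both sides vanish. Now apply Proposition 3.5.

(4) Here $\mathbb E[X|z(X)]=0$ by symmetry, so $\mathcal Q\ne\emptyset$. By the argument in (3), every $Q\in\mathcal Q$ makes $|X_i|$ constant in $i$. The relation
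$$
\mathbb E_Q[X_i|S_1,\dots,S_{i-1}]=(k_{i-1}/k_i)X_{i-1}
$$
then determines the transition probabilities. ∎

## References

[1] D. Bartl, Exponential utility maximization under model uncertainty for unbounded endowments, *Ann. Appl. Probab.* 29 (2019), 577–612.

[2] M. Beiglböck, P. Henry-Labordère and F. Penkner, Model-independent bounds for option prices: a mass transport approach, *Finance Stoch.* 17 (2013), 477–501. Numbering as in arXiv:1106.5929.

[3] D. Blackwell, Equivalent comparisons of experiments, *Ann. Math. Statist.* 24 (1953), 265–272.

[4] P. Carr and D. Madan, Optimal positioning in derivative securities, *Quant. Finance* 1 (2001), 19–37.

[5] J. C. Cox and H. E. Leland, On dynamic investment strategies, *J. Econom. Dynam. Control* 24 (2000), 1859–1880.

[6] H. de Oliveira, Y. Ishii and X. Lin, Robust aggregation of correlated information, arXiv:2106.00088.

[7] K. Hamza and F. C. Klebaner, A family of non-Gaussian martingales with Gaussian marginals, *J. Appl. Math. Stoch. Anal.* (2007), Art. 92723.

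[8] O. H. Hansen and E. N. Torgersen, Comparison of linear normal experiments, *Ann. Statist.* 2 (1974), 367–373.

[9] F. Hirsch, C. Profeta, B. Roynette and M. Yor, *Peacocks and Associated Martingales, with Explicit Constructions*, Springer, 2011.

[10] D. Hobson, Fake exponential Brownian motion, *Statist. Probab. Lett.* 83 (2013), 2386–2390.

[11] A. Müller, Stochastic ordering of multivariate normal distributions, *Ann. Inst. Statist. Math.* 53 (2001), 567–575.

[12] M. Nutz, J. Wiesel and L. Zhao, Martingale Schrödinger bridges and optimal semistatic portfolios, *Finance Stoch.* 27 (2023), 233–254.

[13] J. Obłój, The Skorokhod embedding problem and its offspring, *Probab. Surv.* 1 (2004), 321–392.

[14] K. Owari, Semistatic robust utility indifference valuation and robust integral functionals, arXiv:2402.18872.

[15] M. Rásonyi, A note on markets with semi-static trading strategies, arXiv:2608.30558.

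[16] I. J. Schoenberg, Remarks to Maurice Fréchet's article "Sur la définition axiomatique d'une classe d'espace distanciés vectoriellement applicable sur l'espace de Hilbert", *Ann. of Math.* 36 (1935), 724–732.

[17] V. Strassen, The existence of probability measures with given marginals, *Ann. Math. Statist.* 36 (1965), 423–439.
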